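# Sharp limits to sublinear growth in feature allocation models with configuration snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

Sublinear feature sizes can be obtained in two ways. One can keep a single growing sequence of objects and give up exchangeability, or use an exchangeable model whose parameters change with the sample size. In this article we study when the two approaches can produce the same unordered data. Consider any growing allocation whose first $n$ objects have $n^{o(1)}$ features each and $n^{1+o(1)}$ feature occurrences in total. Suppose that its unordered data are, asymptotically in total variation, uniform given their row and column sums, as under every Indian buffet process. We show that if two objects ever share $k\ge3$ features, then the largest feature has size at least $n^{1-1/k-o(1)}$. Two cycles in one component of the incidence graph force size $n^{1/2-o(1)}$. An explicit construction attains these exponents. Finally, consider Indian buffet processes with an asymptotically constant mean number of features per object and concentration $\exp\{c(\log\log n)^2\}$. We show that one growing sequence can reproduce them asymptotically if $0<c<1/2$, and that none can if $c>1/2$.

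## 1 Introduction

A feature allocation records which features each object possesses, for instance which actors appear in each movie. Under the Indian buffet process (IBP), features are allocated independently given their weights. The likelihood then depends only on how many objects have each feature, and the arrival order of the objects is not needed. The drawback is that the size of every feature grows linearly with the number $n$ of objects.

Di Benedetto, Caron and Teh (2020) asked for sublinear growth together with the other good properties of the IBP. Their model is projective, meaning that objects are added one at a time to the same data set. Its features grow like $n^{1/(1+\xi)}$ for any chosen $\xi>0$, but its likelihood involves the arrival order. The microclustering literature suggests another route, which is to keep a simple exchangeable law for each $n$ and let its parameters vary with $n$. This preserves the simple likelihood, but may not describe any growing data set.

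It is natural to ask for both. Can a projective model have slowly growing features while its unordered data follow an IBP, or any other law for which the row and column sums are sufficient? For partitions, sufficiency is automatic, since an unordered partition is just its list of block sizes. We show that for feature allocations there are sharp limits, which require no assumption of symmetry, independence or Markov structure in time.

The limits depend on how many features the objects share. For sparse allocations, a single finite pattern in which objects have $k$ shared features each forces a feature of size $n^{1-1/k-o(1)}$ (Theorem 1). Under regularity conditions, the bulk of the features must also grow with exponent at least $1-1/k$, even if $o(n)$ entries may be changed (Theorem 2). Conversely, the growth rates and the power law of Di Benedetto, Caron and Teh are compatible with exact sufficiency when objects have at most $1+1/\xi$ features (Proposition 4). For the IBP itself, with $o(n)$ distinct features, the largest feature can be sublinear, but only down to
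$$n\exp\{-(\tfrac12+o(1))(\log\log n)^2\},$$
in the sense of Theorem 5.

Section 2 defines snapshots and configuration laws. Section 3 presents the construction, and Section 4 states the results. Earlier work is discussed in Section 5. All proofs are in the Supplementary Material.

## 2 Background

### 2.1 Projective feature allocations and their snapshots

A *projective feature allocation* is any random sequence $Z=(Z_i)_{i\ge1}$ of finite subsets of $\mathbb N$. The set $Z_i$ lists the features of object $i$, and we write $z_{ij}=\mathbf 1\{j\in Z_i\}$. The *incidence graph* is the bipartite graph joining object $i$ to feature $j$ when $z_{ij}=1$.

The *snapshot* $S_n$ consists of the first $n$ rows of $(z_{ij})$, with zero columns deleted, considered up to permutations of rows and of columns. It is what one observes when the arrival order is not recorded.

### 2.2 Configuration laws and the Indian buffet process

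A *configuration law* is the law of a snapshot generated in two steps. First draw feasible row and column sums, called margins, from an arbitrary distribution. Then draw a binary matrix uniformly among those with these margins. Let $\mathcal C_n$ be the set of configuration laws on $n$ objects, and put
$$d_n=\inf_{Q\in\mathcal C_n}d_{\rm TV}(\operatorname{Law}(S_n),Q).$$
No relation is imposed between the laws $Q$ used at different sample sizes.

The class $\mathcal C_n$ contains the feature frequency models of Broderick, Pitman and Jordan (2013) and mixtures of Rasch models (Lauritzen, 2003). If every object has two features, objects are edges and features are vertices. Then $\mathcal C_n$ consists of the mixtures of loopless configuration multigraphs.

The main example is the three-parameter IBP (Griffiths and Ghahramani, 2011; Teh and Görür, 2009). Its frequencies $(\pi_j)$ form a Poisson process on $(0,1)$ with intensity
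$$\rho(\pi)=\frac{\eta}{\Gamma(1-\sigma)}\pi^{-1-\sigma}(1-\pi)^{\zeta-1}.$$
Given the frequencies, the $z_{ij}$ are independent $\operatorname{Ber}(\pi_j)$ variables. For fixed $\sigma\in[0,1)$ and $\lambda>0$, let $\mathrm{IBP}_n(\zeta)$ be the snapshot law with $\eta=\lambda\zeta^{1-\sigma}$. As $\zeta\to\infty$, the mean number of features per object tends to $\lambda$ and the frequencies shrink.

## 3 A projective model with configuration snapshots

Let $q=(q_r)_{r\ge0}$ be a probability distribution with mean $\lambda\in(0,\infty)$. It will be the limiting law of the number of features per object. Let $p_j:[1,\infty)\to[0,\infty)$, $j\ge1$, be continuous weight functions satisfying the following conditions.

**(A1)** As $t\to\infty$, $\sum_jp_j(t)\to1$ and $\sup_jp_j(t)\to0$. Also, $\bar p=\sup_t\sum_jp_j(t)$ is finite and $\sum_rrq_r\bar p^{\,r}<\infty$.

**(A2)** For each $r\ge1$ with $q_r>0$, there is $t_r\ge1$ such that every function $t^{1/r}p_j(t)$ is nondecreasing on $[t_r,\infty)$.

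**(A3)** $\sum_j\min\{1,tp_j(t)\}=o(t)$.

Set $t_r=1$ for the remaining values of $r$. For a finite set $J$ of features, with $r=|J|$, define
$$\Lambda_t(J)=t\,\min\{1,(t-t_r)_+\}\;q_r\,r!\prod_{j\in J}p_j(t).\tag{1}$$
By (A2), this is nondecreasing in $t$. Independently for each $J$, let objects with feature set $J$ arrive as a Poisson process with mean function $\Lambda_t(J)$. The allocation $Z$ lists all objects in order of arrival.

Our examples use weights of the form
$$p_j(t)=\frac{\omega_j\min\{1,(Y_t-\theta_j)_+\}}{\kappa\,Y_t},\tag{2}$$
where $Y_t$ increases to infinity. As in Di Benedetto, Caron and Teh (2020), feature $j$ becomes available when $Y_t$ passes $\theta_j$. The difference is that the product form in (1) is imposed on the cumulative intensity, rather than on the law of each arriving object.

## 4 Asymptotic Properties

### 4.1 Notations

Write
$$m_{n,j}=\sum_{i\le n}z_{ij},\qquad m_n=\sum_jm_{n,j},\qquad M_n=\max_jm_{n,j},\qquad R_n=\max_{i\le n}|Z_i|.$$
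Let $K_n$ be the number of features with $m_{n,j}>0$, and $K_{n,r}$ the number with $m_{n,j}=r$. We write "whp" for "with probability tending to one". The allocation is *sparse* if
$$\frac{\log(1+R_n)}{\log n}\to0\quad\text{and}\quad\frac{\log(1+m_n)}{\log n}\to1\qquad\text{in probability}.$$

For $k\ge2$, a *$k$-knot* is a finite subgraph of the incidence graph in which every object has degree at least $k$, every feature has degree at least 2, and some vertex has degree at least 3. Each of the following conditions implies that $Z$ contains a $k$-knot.

1. $k\ge3$, and two objects share $k$ features.
2. $k=2$, and some component contains two distinct cycles.
3. For some $n$, more than $K_n$ of the first $n$ objects have at least $k$ features.

For condition 2, take a finite connected subgraph containing both cycles and prune its leaves. For condition 3, keep only those objects, and repeatedly delete one that has an unshared feature. Each deletion also removes a feature, so objects always outnumber features. What remains is a $k$-knot.

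### 4.2 Lower bounds on the growth of the features

The first theorem shows that one finite pattern constrains the growth rate forever.

**Theorem 1 (size of the largest feature).** *Let $Z$ be a sparse projective feature allocation. For every $k\ge2$ and $\gamma<1-1/k$,*
$$\Pr(Z\text{ contains a }k\text{-knot},\ M_n\le n^\gamma)\le d_n+o(1).$$

In particular, if $d_n\to0$, then $M_n\ge n^{1-1/k-o(1)}$ in probability on the event that $Z$ contains a $k$-knot. If $K_n=o_P(n)$ and the empirical law of the $|Z_i|$ has a nondegenerate Poisson limit, there are knots for every $k$. Then $d_n\to0$ forces $M_n=n^{1-o(1)}$.

In the other direction, if a $k$-knot exists almost surely and $M_n\le n^\gamma$ whp, then $d_n\to1$. This applies to the generalised gamma model of Di Benedetto, Caron and Teh for every $\xi>0$. That model is sparse, has knots for every $k$ by condition 3, and has $M_n\le n^{1/(1+\xi)+o(1)}$ because its Lévy measure has all moments. Its snapshots are therefore asymptotically singular to every sequence of configuration laws.

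The next theorem concerns the bulk of the features. It shows that the obstruction cannot be removed by changing a few entries.

**Theorem 2 (growth of typical features).** *Let $Z$ be a projective feature allocation, and $q$ a distribution with mean $\lambda\in(0,\infty)$. Put $k=\sup\{r:q_r>0\}\le\infty$. Assume the following.*

*(i) In probability, $K_n/n\to0$, $m_n/n\to\lambda$, and the proportion of objects with $r$ features tends to $q_r$ for each $r$.*

*(ii) Changing $o_P(n)$ entries of the first $n$ rows gives a matrix with snapshot law in $\mathcal C_n$, whose largest row sum times largest column sum is $o_P(n)$.*

*Then, for every $c>1$,*
$$\sum_j\left(c^{1-1/k}m_{n,j}-m_{\lfloor cn\rfloor,j}\right)_+=o_P(n).$$
*If $k=\infty$, then $\sum_j|m_{\lfloor cn\rfloor,j}-c\,m_{n,j}|=o_P(n)$.*

Assumption (ii) holds, for example, if $d_n\to0$ and $R_nM_n=o_P(n)$.

### 4.3 Attaining the bounds

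Theorem 2 says that $m_{n,j}/n^{1-1/k}$ must be approximately nondecreasing. Condition (A2) is the corresponding exact requirement on the weights, and the construction needs no stronger growth restriction.

**Theorem 3 (prescribed feature sizes).** *Under (A1)–(A3), the model of Section 3 has $d_n=0$ for every $n$. It satisfies assumption (i) of Theorem 2, and*
$$\sum_j|m_{n,j}-\lambda np_j(n)|=o_P(n).$$

**Proposition 4 (sharpness and power-law properties).** *The following choices in (2) satisfy (A1)–(A3), almost surely in case (c), and give $d_n=0$ for every $n$.*

*(a) Take $\omega_j=\kappa=1$, $\theta_j=j-1$, $q_k=1$ and $Y_t=t^{1/k}$, where $k\ge2$. Then $Z$ contains a $k$-knot almost surely, and $M_n=O_P(n^{1-1/k})$.*

*(b) Take the same $\omega_j,\kappa,\theta_j$, a Poisson law $q$, and any $C^1$ function $Y_t\ge1$ increasing to infinity with $tY_t'/Y_t\to0$. Then $Z$ contains knots for every $k$ almost surely, and $M_n=O_P(n/Y_n)$.*

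*(c) Let $(\omega_j,\theta_j)$ be a Poisson process on $(0,\infty)^2$ with intensity $\eta\omega^{-1-\sigma}e^{-\zeta\omega}/\Gamma(1-\sigma)$, where $\eta,\zeta>0$ and $\sigma\in(0,1)$. Take $\kappa=\eta\zeta^{\sigma-1}$ and $Y_t=t^{\xi/(1+\xi)}$ with $\xi>0$. Let $q$ be supported on $\{0,\dots,k\}$, where $k\le1+1/\xi$. Then*
$$m_{n,j}\sim\frac\lambda\kappa\,\omega_j\,n^{1/(1+\xi)}\quad\text{almost surely},$$
*and, in probability,*
$$K_n\sim\frac\eta\sigma\Big(\frac\lambda\kappa\Big)^\sigma n^{\frac{\xi+\sigma}{1+\xi}},\qquad\frac{K_{n,r}}{K_n}\to\frac{\sigma\Gamma(r-\sigma)}{r!\,\Gamma(1-\sigma)}.$$

Parts (a) and (b) show that the exponents in Theorem 1 are optimal.

### 4.4 Growing the Indian buffet process

Call a sequence $(\zeta_n)$ *growable* if some projective feature allocation satisfies
$$d_{\rm TV}(\operatorname{Law}(S_n),\mathrm{IBP}_n(\zeta_n))\to0.$$
If $\zeta_n\to\infty$ and $\zeta_n=n^{o(1)}$, then $M_n=n\zeta_n^{-1+o(1)}$ in probability under $\mathrm{IBP}_n(\zeta_n)$; see (6) below.

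**Theorem 5 (threshold for the IBP).** *Fix $\sigma\in[0,1)$ and $\lambda>0$.*

*(a) Let $\zeta:[0,\infty)\to[2,\infty)$ be $C^1$, nondecreasing and unbounded. Suppose that for some $\varepsilon\in(0,1)$ and all large $t$,*
$$\frac{t\zeta'(t)}{\zeta(t)}\le(1-\varepsilon)\frac{\log\log t}{\log t}.$$
*Then $(\zeta(n))$ is growable.*

*(b) If $(\zeta_n)$ is growable and $(\log n)^2\le\zeta_n=o(n)$ for large $n$, then*
$$\log\zeta_n\le(\tfrac12+o(1))(\log\log n)^2.$$

*In particular, $\zeta_n=\exp\{c(\log\log n)^2\}$ is growable for $0<c<1/2$ and is not growable for $c>1/2$.*

The constant has a simple explanation. The richest of $n$ objects has about $k=\log n/\log\log n$ features. Frequencies can then decay at rate at most $1/k$ per unit of $\log n$, and this rate integrates to $\frac12(\log\log n)^2$.

## 5 Discussion

Miller et al. (2015) and Betancourt, Zanella and Steorts (2022) obtain microclustering by giving up projectivity. Di Benedetto, Caron and Teh (2017, 2020) give up exchangeability instead. The results above show that for features this choice is visible in a single unordered data set. For partitions, non-exchangeable growth with the unordered laws of an exchangeable model already occurs in the self-similar compositions of Gnedin and Pitman (2005).

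The closest earlier work concerns graphs. Callaway et al. (2001) analysed one growth mechanism, identified a dense core of old vertices, and argued that grown graphs generally differ from static ones. Krioukov and Ostilli (2013) argued that configuration models have no exactly equivalent growing version, because their connection probabilities depend on the graph size. Our proofs also rest on the persistence of an old core. With $k=2$, Theorem 1 proves asymptotic singularity for every growth mechanism that creates two cycles in a component and keeps degrees below $n^{1/2-\varepsilon}$. Proposition 4 shows that this fails at degree $n^{1/2}$. That exponent is the one already seen in the rank-one graphs of Caron and Fox (2017).

Our constructions adapt the Poisson embeddings of Caron and Fox and of Di Benedetto, Caron and Teh. Lemma 6 is a standard switching bound in the manner of McKay (1981), proved here for completeness.

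We do not settle the case $c=1/2$ of Theorem 5, or the subpolynomial factor in Theorem 1. Objects with polynomially many features are outside the scope of Theorem 1.

---

# Supplementary Material

## 6 Uniform binary matrices with given margins

In this section the matrix has $n$ rows and is uniform given its row sums $r_i$ and its positive column sums $c_j$. Write
$$m=\sum_jc_j,\qquad R=\max_ir_i,\qquad M=\max_jc_j,\qquad m(A)=\sum_{j\in A}c_j.$$
There are at most $m$ columns. We write $(x)_h$ for the falling factorial.

A *switch* replaces ones at $(i,j)$ and $(i',j')$ by ones at $(i,j')$ and $(i',j)$, provided the latter two cells were zero. It preserves the margins. Given a one at $(i,j)$, at most $2RM$ ones $(i',j')$ are unavailable as partners: at most $RM$ have $z_{ij'}=1$, and at most $RM$ have $z_{i'j}=1$.

**Lemma 6.** *Let $H$ be a set of $\ell$ cells, with $h_i$ in row $i$ and $h_j'$ in column $j$. If $m'=m-\ell-2RM>0$, then*
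$$\Pr(\text{all cells of }H\text{ are ones})\le(m')^{-\ell}\prod_i(r_i)_{h_i}\prod_jc_j^{h_j'}.$$

*Proof.* Condition on a subset $H_0\subset H$ consisting of ones. Let $(i,j)\in H\setminus H_0$, and suppose $H_0$ has $h$ cells in row $i$.

A matrix with $z_{ij}=1$ admits at least $m'$ switches of $(i,j)$ with a one outside $H_0$. These preserve the conditioning. Any matrix results from at most $(r_i-h)c_j$ such switches. The conditional probability of $z_{ij}=1$ is therefore at most $(r_i-h)c_j/m'$. Multiply over the cells of $H$. ∎

An *$(F,k,s)$-block* is a set of at most $F$ features together with $s$ objects, each of which has at least $k$ of those features. Once a projective allocation contains a block, all later snapshots contain it.

**Lemma 7.** *Let $D_k=\sum_i\binom{r_i}k$ and $m'=m-sk-2RM>0$. Then*
$$\Pr(\text{there is an }(F,k,s)\text{-block})\le m^F\left[\frac{eD_k}{s}\Big(\frac{FM}{m'}\Big)^k\right]^s.$$

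*Proof.* There are at most $m^F$ choices of the feature set $A$. Fix $A$ and a set $I$ of $s$ rows. Summing Lemma 6 over $k$ cells in each row gives the bound $\prod_{i\in I}\binom{r_i}k(m(A)/m')^k$. The sum over $I$ is at most $[D_k(FM/m')^k]^s/s!$, and $s!\ge(s/e)^s$. ∎

**Lemma 8.** *Suppose $a=m(A)\ge8RM$. Fix $T$ rows with at least $k$ ones each, and let $X$ count those with at least $k$ ones in $A$. With $\beta=(a/(4km))^k/(k+1)$,*
$$\Pr(X<T\beta/2)\le4TR/m+e^{-T\beta/8}.$$

*Proof.* Reveal the $T$ rows in turn. The unrevealed matrix is uniform given its residual margins. Suppose it still has at least $a/2$ ones in $A$. Let $P_y$ be the conditional probability that the next row has exactly $y$ ones in $A$.

If $y<k$, that row has a one outside $A$. Switch its first such one with a one in $A$. There are at least $a/2-2RM\ge a/4$ choices. Any matrix arises in at most $(y+1)m\le km$ ways. Hence $P_y\le(4km/a)P_{y+1}$ for $y<k$. Iterating and summing gives
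$$1\le(k+1)(4km/a)^k\sum_{y\ge k}P_y.$$
So the row is counted by $X$ with conditional probability at least $\beta$.

By Lemma 6, the $T$ rows contain on average at most $2TRa/m$ ones in $A$. They contain more than $a/2$ with probability at most $4TR/m$. Outside that event, $X$ is at least a coupled $\operatorname{Bin}(T,\beta)$ variable. Chernoff's bound completes the proof. ∎

**Lemma 9.** *Fix $r\ge1$. Let $N_r$ be the number of rows with exactly $r$ ones, and $X_r(A)$ the number of these with all their ones in $A$. If $m/n\to\lambda>0$, $RM=o(n)$ and there are $o(n)$ columns, then*
$$\max_A\left|X_r(A)-N_r\,(m(A)/m)^r\right|=o_P(n).$$

*Proof.* Fix $A$ and $\varepsilon>0$, and put $p=m(A)/m$. Let $X_{r,l}$ count the rows with $r$ ones, exactly $l$ of them in $A$. Let $\beta_l=\binom rlp^l(1-p)^{r-l}$.

Take $s=\lceil\delta n\rceil$, where $\delta\in(0,\varepsilon)$ is small enough that $(m/(m-sr-2RM))^r\le1+\varepsilon$ for large $n$. By Lemma 6, any $s$ specified rows of sum $r$ are all counted by $X_{r,l}$ with probability at most $((1+\varepsilon)\beta_l)^s$. Hence $\mathbb E(X_{r,l})_s\le(N_r\beta_l+\varepsilon n)^s$. Markov's inequality gives
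$$\Pr(X_{r,l}\ge N_r\beta_l+3\varepsilon n)\le\left(\frac{N_r\beta_l+\varepsilon n}{N_r\beta_l+2\varepsilon n}\right)^s\le\left(\frac{1+\varepsilon}{1+2\varepsilon}\right)^s.$$

There are $e^{o(n)}$ pairs $(A,l)$, so whp all these upper bounds hold together. Since $\sum_lX_{r,l}=N_r$, they also imply $X_{r,r}\ge N_r\beta_r-3r\varepsilon n$. ∎

## 7 Proofs

### 7.1 Proof of Theorem 1

The proof splits the possible margins into two types. Margins of the first type create a block that could not survive at later times. Margins of the second type cannot accommodate the knot.

Write $1-\gamma=1/k+2\delta$, with $\delta>0$. By sparsity, there is a deterministic sequence $\varepsilon_n\to0$ such that $R_n\le n^{\varepsilon_n}$ and $m_n\ge n^{1-\varepsilon_n}$ whp. Call margins *admissible* if
$$R\le n^{\varepsilon_n},\qquad m\ge n^{1-\varepsilon_n},\qquad M\le n^\gamma.$$
For such margins, $m=n^{1+o(1)}$ and $RM=o(m)$. Order the numbers $p_j=c_j/m$ decreasingly. For large $n$,
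$$p_1\le n^{-1/k-\delta}.\tag{3}$$
Call an $(F,k,s)$-block *heavy* if $k\delta s>F$. Steps 1–3 concern uniform matrices, and their estimates are uniform over admissible margins.

**Step 1: a heavy block of fixed size is unlikely.** We have $D_k\le nR^k$. For fixed $F$ and $s$ with $k\delta s>F$, Lemma 7 and (3) bound the probability of an $(F,k,s)$-block by $n^{F-k\delta s+o(1)}\to0$.

**Step 2: concentrated margins create a heavy block.** Fix $\varepsilon>0$, and let $n_k$ be the number of rows with at least $k$ ones. Call the margins *concentrated* if
$$n_k(p_1+\dots+p_l)^k>n^\varepsilon l\quad\text{for some }l.\tag{4}$$
In that case let $A=\{1,\dots,l\}$ and $a=m(A)$. By (4), $n_k>n^\varepsilon$ and $a/m>n^{-1/k}$. By (3), $a\ge n^\delta M\ge8RM$ for large $n$.

Apply Lemma 8 with $T=\lceil n_kn^{-\varepsilon/2}\rceil$. Since $n_k\le m$, we have $TR/m\to0$. By (4), $T\beta$ is at least a positive constant times $l\,n^{\varepsilon/2}$. So whp there is an $(l,k,s)$-block with $s>l/(k\delta)$, which is heavy.

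**Step 3: the other margins exclude a fixed knot.** Let $H$ be a $k$-knot with $s$ objects, $f$ features and $\ell$ edges. Its feature degrees are $h_1,\dots,h_f\ge2$, and $\ell\ge ks$. Suppose (4) fails. We may assume $n_k\ge1$, since otherwise there is no copy of $H$.

Put $v=(n^\varepsilon/n_k)^{1/k}$ and $k'=k/(k-1)\le2$. Then
$$p_l\le\frac{p_1+\dots+p_l}{l}\le v\,l^{-1/k'}\quad\text{for all }l,\qquad p_1\le vn^{-\delta}.$$
For every $h\ge2$, it follows that
$$\sum_lp_l^h\le p_1^{h-k'}\sum_lp_l^{k'}\le v^hn^{-\delta(h-k')}(1+\log m).\tag{5}$$
By Lemma 6, the expected number of copies of $H$ is at most
$$(2R)^\ell\,n_k^s\prod_{u=1}^f\sum_lp_l^{h_u}.$$
Since $\ell\ge ks$, we have $n_k^sv^\ell\le n^{\varepsilon\ell/k}$. By (5), the expectation is at most
$$n^{\varepsilon\ell/k-\delta(\ell-k'f)+o(1)}.$$
If $\ell>k'f$, this tends to zero for all sufficiently small $\varepsilon$.

Since $\ell\ge2f$, the only remaining case is $k=2$ with every $h_u=2$. Some object then has degree at least 3, so $2f=\ell>2s$. Apply (5) to $s$ of the factors. Bound the other $f-s\ge1$ factors by $\sum_lp_l^2\le p_1\le n^{-1/2}$. The expectation is at most $n^{\varepsilon s-1/2+o(1)}$, which again tends to zero for small $\varepsilon$.

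**Step 4: projectivity.** Fix $\alpha>0$. Choose $n_0$ and a finite list $\mathcal H$ of $k$-knots such that, outside an event of probability $\alpha$, both of the following hold.

- If $Z$ contains a heavy block, its first $n_0$ objects contain one.
- If $Z$ contains a $k$-knot, its first $n_0$ objects contain a member of $\mathcal H$.

This is possible by continuity of probability along increasing unions. Choose $\varepsilon$ small enough for Step 3 to apply to every member of $\mathcal H$.

Let $\mathcal B_n$ be the set of snapshots with admissible margins that satisfy at least one of these conditions.

- There is a heavy block with $s\le n_0$.
- The margins are concentrated and there is no heavy block.
- The margins are not concentrated and a member of $\mathcal H$ is present.

The first condition involves only finitely many pairs $(F,s)$. Steps 1–3 therefore give $\sup_{Q\in\mathcal C_n}Q(\mathcal B_n)\to0$. Hence $\Pr(S_n\in\mathcal B_n)\le d_n+o(1)$.

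Now let $n\ge n_0$, and work outside the exceptional event. Suppose that $Z$ contains a $k$-knot and that $S_n$ has admissible margins. If $Z$ contains a heavy block, the first condition holds. Otherwise, the second or the third holds. Thus
$$\Pr(Z\text{ contains a }k\text{-knot},\ M_n\le n^\gamma)\le\alpha+d_n+o(1).$$
Since $\alpha$ is arbitrary, the theorem follows. ∎

### 7.2 Proof of Theorem 2

Fix $r\ge1$ with $q_r>0$. Let $X_{n,r}(A)$ count the objects $i\le n$ with $|Z_i|=r$ and $Z_i\subset A$. Write $m_n(A)=\sum_{j\in A}m_{n,j}$.

Changing one entry changes each of $X_r(A)$, $N_r$, $m(A)$, $m$ and the number of nonzero columns by at most one. We may therefore apply Lemma 9 to the modified matrix, conditionally on its margins, and transfer the conclusion to $Z$:
$$\sup_A\left|X_{n,r}(A)-q_rn\Big(\frac{m_n(A)}{\lambda n}\Big)^r\right|=o_P(n).$$

Put $N=\lfloor cn\rfloor$. Projectivity gives $X_{n,r}(A)\le X_{N,r}(A)$. Taking $r$-th roots, we obtain
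$$c^{1-1/r}m_n(A)\le m_N(A)+o_P(n),\qquad\text{uniformly in }A.$$
The choice $A=\{j:c^{1-1/r}m_{n,j}>m_{N,j}\}$ proves the first claim with $r$ in place of $k$. If $k<\infty$, take $r=k$.

If $k=\infty$, let $r\to\infty$ and use $m_n=O_P(n)$ to get $\sum_j(cm_{n,j}-m_{N,j})_+=o_P(n)$. Since $\sum_j(cm_{n,j}-m_{N,j})=o_P(n)$, the sum of the absolute values is also $o_P(n)$. ∎

### 7.3 Proof of Theorem 3

The total intensity $|\Lambda_t|=\sum_J\Lambda_t(J)$ is at most $t\sum_rq_r\bar p^{\,r}$. It is continuous by dominated convergence, so the arrival times $\tau_1<\tau_2<\cdots$ are distinct.

Given $\tau_{n+1}=t$, the first $n$ objects in uniformly random order are i.i.d. with law $\Lambda_t/|\Lambda_t|$. By (1), the probability of a matrix then has the form
$$\prod_i\phi_t(|Z_i|)\prod_jp_j(t)^{m_{n,j}}$$
for some function $\phi_t$. It depends only on the margins, so $d_n=0$.

Let $e_r$ denote the elementary symmetric polynomial of degree $r$. We have
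$$0\le\Big(\sum_jp_j\Big)^r-r!\,e_r(p)\le\binom r2\bar p^{\,r-1}\sup_jp_j.$$
Hence $r!\,e_r(p(t))\to1$. The same holds with any one coordinate removed, uniformly in that coordinate. By (A1) and dominated convergence, $|\Lambda_t|\sim t$, and the mean number of objects with $r$ features is $(q_r+o(1))t$. Likewise, the size $m_j(t)$ of feature $j$ at time $t$ is Poisson with mean
$$x_j(t)=(1+o(1))\,\lambda tp_j(t),\qquad\text{uniformly in }j.$$

The law of large numbers gives $\tau_n\sim n$ and the limiting proportions $q_r$. Put $m(t)=\sum_jm_j(t)$. Then $\liminf m(t)/t\ge\lambda$ almost surely, while $\mathbb Em(t)/t\to\lambda$. Hence $m(t)/t\to\lambda$ in $L^1$. By monotonicity in time,
$$\sum_j|m_j(\tau_n)-m_j(n)|=|m(\tau_n)-m(n)|=o_P(n).$$

A Poisson variable $X$ with mean $x$ satisfies $\Pr(X>0)\le\min(1,x)$. For every $\varepsilon>0$, it also satisfies
$$\mathbb E|X-x|\le\min(2x,\sqrt x)\le\varepsilon x+C_\varepsilon\min(1,x).$$
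Summing over $j$ and using (A3) gives $K_n=o_P(n)$ and the stated approximation of the sizes. ∎

### 7.4 Proof of Proposition 4

In (a) and (b), the weights sum to one, each is at most $1/Y_t$, and at most $Y_t+1=o(t)$ are nonzero. Whenever $r\ge1$ and $q_r>0$, the function $t^{1/r}/Y_t$ is eventually nondecreasing. So (A1)–(A3) hold, and condition 3 of Section 4.1 supplies the knots.

At time $2n$, the feature sizes are Poisson with means $O(n/Y_n)$, and $n/Y_n\ge\sqrt n$ for large $n$. Since $\tau_n\le2n$ whp, Chernoff's bound and a union bound give $M_n=O_P(n/Y_n)$.

In (c), the sums $\sum_{l<\theta_j\le l+1}\omega_j$, $l\ge0$, are i.i.d. with mean $\kappa$. The strong law gives (A1). Applying it to $\min(\omega_j,\varepsilon)$ and letting $\varepsilon\to0$ gives (A3). Condition (A2) holds because $1/k\ge\xi/(1+\xi)$. Theorem 3 applies given the atoms, and mixing over them preserves $d_n=0$. The strong law for Poisson processes gives the asymptotics of $m_{n,j}$.

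Let $L_r(t)$ count the features of size at least $r$ at time $t$. Put
$$u=\frac\lambda\kappa\,t^{1/(1+\xi)},\qquad s_r=\frac{\sigma\Gamma(r-\sigma)}{r!\,\Gamma(1-\sigma)}.$$
For large $t$, the conditional mean of $L_r(t)$ given the atoms lies between
$$\sum_{\theta_j\le Y_t-1}\Pr\{\operatorname{Poisson}((1-\varepsilon)u\omega_j)\ge r\}\quad\text{and}\quad\sum_{\theta_j\le Y_t}\Pr\{\operatorname{Poisson}((1+\varepsilon)u\omega_j)\ge r\}.$$
By Campbell's theorem, each sum has variance at most its mean. Evaluating the gamma integrals shows that these means are asymptotic to
$$Y_t\,\frac\eta\sigma\,((1\mp\varepsilon)u)^\sigma\Big(1-\sum_{1\le l<r}s_l\Big).$$

The Poisson Poincaré inequality bounds the variance of a functional by the expected integral of its squared add-one increments (Last and Penrose, 2017, Chapter 18). Each object has at most $k$ features. The conditional variance of $L_r(t)$ is therefore at most
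$$k\sum_jx_j(t)\Pr\{m_j(t)=r-1\}=kr\sum_j\Pr\{m_j(t)=r\},$$
which is at most $kr$ times its conditional mean. Chebyshev's inequality gives the asymptotics of $L_r(t)$ in probability.

Since $L_r$ is nondecreasing and $\tau_n\sim n$, these asymptotics transfer to $K_n=L_1(\tau_n)$ and $K_{n,r}=L_r(\tau_n)-L_{r+1}(\tau_n)$. ∎

### 7.5 Estimates for the Indian buffet process

Consider $\mathrm{IBP}_n(\zeta)$ with $\zeta\to\infty$ and $\zeta=o(n)$. For fixed $h\ge1$,
$$I_h:=\int_0^1\pi^h\rho(\pi)\,d\pi=\frac{\eta\,\Gamma(h-\sigma)\Gamma(\zeta)}{\Gamma(1-\sigma)\Gamma(h-\sigma+\zeta)}\asymp\zeta^{1-h},\qquad I_1\to\lambda.$$

Each row sum is marginally $\operatorname{Poisson}(I_1)$, so $R_n\le\log n$ whp. Also, $\sum_j\pi_j\to\lambda$ and $\sum_j\pi_j^2\to0$ in probability. The rows are conditionally i.i.d. Therefore $m_n/n\to\lambda$, and the empirical law of the row sums tends to $\operatorname{Poisson}(\lambda)$, both in probability.

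If $V\sim\operatorname{Beta}(1-\sigma,\zeta)$, then $nV\to\infty$ in probability. Hence
$$\mathbb EK_n\le nI_1\,\mathbb E\min\{1,(nV)^{-1}\}=o(n).$$
Moreover, $\mathbb E\sum_j\binom{m_{n,j}}3=\binom n3I_3$, which gives $M_n=O_P(n\zeta^{-2/3})$.

The number of frequencies in $[1/\zeta,2/\zeta]$ is Poisson with mean of order $\zeta$. If also $\zeta=n^{o(1)}$, then whp
$$\frac n{2\zeta}\le M_n\le\frac{12\,n\log\zeta}{\zeta}.\tag{6}$$
Any frequency in that interval gives the lower bound. For the upper bound, put $x=2\log\zeta/\zeta$ and $y=\lceil2enx\rceil$. Since $\int_x^1\rho=O(1/\zeta)$, whp all frequencies are at most $x$. In that case,
$$\Pr(M_n\ge y\mid\pi)\le\sum_j\frac{(n\pi_j)^y}{y!}\le\frac{2^{-y}}x\sum_j\pi_j,$$
which tends to zero in probability.

### 7.6 Proof of Theorem 5(a)

We construct row laws $\mu_t$ for which $t\mu_t$ is almost increasing, and use its derivative as the law of the object arriving at time $t$.

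Write $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. For probability measures, $d_{\rm TV}(\mu^{\otimes n},\nu^{\otimes n})^2\le nH^2(\mu,\nu)$. For Poisson processes, the total variation distance is at most the distance $H$ between their intensity measures. Both facts follow from the product formula for the Hellinger affinity.

**Step 1: a path of weights.** Let $\rho_0(x)=x^{-1-\sigma}e^{-x}/\Gamma(1-\sigma)$ and $\bar\rho_0(x)=\int_x^\infty\rho_0$. Let $g$ be the inverse of $\bar\rho_0$, and put $\tilde g(u)=-ug'(u)$. At $x=g(u)$,
$$\tilde g(u)=\frac{\bar\rho_0(x)}{\rho_0(x)}=\int_0^\infty(1+y/x)^{-1-\sigma}e^{-y}\,dy.$$
Thus $g$ and $\tilde g$ are positive and decreasing. Each has integral $\int x\rho_0(x)\,dx=1$.

Let $E_1<E_2<\cdots$ be a unit-rate Poisson process. Define
$$w_j(t)=\frac1{\zeta(t)}\,g\Big(\frac{E_j}{\lambda\zeta(t)}\Big),\qquad v_j(t)=\frac1{\zeta(t)}\,\tilde g\Big(\frac{E_j}{\lambda\zeta(t)}\Big),\qquad a(t)=\frac{t\zeta'(t)}{\zeta(t)}.$$
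Then $tw_j'=a(v_j-w_j)$. Since $a(t)\to0$, we have $\zeta(t)=t^{o(1)}$.

Condition on $(E_j)$ until Step 4. Almost surely, $C_0=\lambda/\inf_j(E_j/j)$ is finite. Comparing sums with integrals gives $\sum_jw_j(t)\le C_0$ and $\sum_jv_j(t)\le C_0$ for every $t$. By monotonicity of $g$ and $\tilde g$, both series converge locally uniformly.

**Step 2: the arrival law.** On finite sets $J$ of features, define the probability measure
$$\mu_t(J)=\prod_{j\in J}w_j(t)\Big/\prod_j(1+w_j(t)).$$
It includes features independently with odds $w_j(t)$. Differentiation gives
$$\nu_t(J):=\frac d{dt}\{t\mu_t(J)\}=\mu_t(J)\{1+a(t)U_t(J)\},$$
where
$$U_t(J)=\sum_{j\in J}\frac{v_j-w_j}{w_j}-\sum_j\frac{v_j-w_j}{1+w_j}\ \ge\ -|J|-C_0.$$
The function $U_t$ is integrable with mean zero under $\mu_t$. So $\nu_t$ is a signed measure of total mass one.

Since $\mu_t(|J|=r)\le C_0^r/r!$, the negative part of $\nu_t$ has mass
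$$b_t\le\sum_{r>1/a(t)-C_0}a(t)(r+C_0)\frac{C_0^r}{r!}\le t^{-1-\varepsilon+o(1)}.$$
The last inequality uses $1/a(t)\ge(1+\varepsilon)\log t/\log\log t$ and Stirling's formula. Also $b_t$ is locally bounded, so $\int_0^\infty b_t\,dt<\infty$.

Let $\hat\nu_t=\nu_t^+/(1+b_t)$. This is a probability measure, and $\sum_J|\hat\nu_t(J)-\nu_t(J)|=2b_t$. Take an independent unit-rate Poisson process $\tau_1<\tau_2<\cdots$, and draw $Z_i\sim\hat\nu_{\tau_i}$ independently. This defines the projective allocation.

**Step 3: removing the negative part has a vanishing effect.** Given $\tau_{n+1}=t$, the first $n$ objects in random order are i.i.d. with law $\hat\mu_t=t^{-1}\int_0^t\hat\nu_s\,ds$. Put
$$\Delta(J)=\int_0^\infty|\hat\nu_s(J)-\nu_s(J)|\,ds.$$
Then $\sum_J\Delta(J)<\infty$, and
$$tH^2(\hat\mu_t,\mu_t)\le\sum_J\min\left\{\Delta(J),\frac{\Delta(J)^2}{t\mu_t(J)}\right\}.$$
For each fixed $J$,
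$$t\mu_t(J)\ge e^{-C_0}\,t\,\zeta(t)^{-|J|}\prod_{j\in J}g\Big(\frac{E_j}{2\lambda}\Big)\longrightarrow\infty.$$
Dominated convergence gives $tH^2(\hat\mu_t,\mu_t)\to0$. Since $\tau_{n+1}\sim n$ almost surely, replacing $\hat\mu_{\tau_{n+1}}$ by $\mu_{\tau_{n+1}}$ changes the snapshot law by $o(1)$ in total variation. By bounded convergence, this remains true after averaging over $(E_j)$.

**Step 4: comparison with the IBP.** Write $\zeta=\zeta(n)$, $\tilde\zeta=\zeta(\tau_{n+1})$ and $\tilde\eta=\lambda\tilde\zeta^{1-\sigma}$. We have $\tilde\zeta/\zeta=1+O_P(n^{-1/2})$, so $|\tilde\zeta-\zeta|\le1$ whp.

Given $\tau_{n+1}$, the odds $w_j(\tau_{n+1})$ form a Poisson process with intensity
$$\tilde\eta\,w^{-1-\sigma}e^{-\tilde\zeta w}/\Gamma(1-\sigma).$$
Under the IBP with parameters $(\tilde\eta,\sigma,\zeta)$, the odds $\pi_j/(1-\pi_j)$ have intensity
$$\tilde\eta\,w^{-1-\sigma}(1+w)^{\sigma-\zeta}/\Gamma(1-\sigma).$$
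With $x=\zeta w$, the squared distance $H^2$ between these intensities is at most
$$C\zeta\int_0^\infty\left(e^{-\tilde\zeta x/(2\zeta)}-(1+x/\zeta)^{-(\zeta-\sigma)/2}\right)^2x^{-1-\sigma}\,dx.$$

For $\zeta\ge12$, both terms inside the square are at most $C(1+x)^{-3}$. Their logarithms differ by at most $Cx(1+x)/\zeta$. The display is therefore bounded by
$$\frac{C'}\zeta\int_0^\infty x^{1-\sigma}(1+x)^{-4}\,dx\longrightarrow0.$$

It remains to replace $\tilde\eta$ by $\eta=\lambda\zeta^{1-\sigma}$. The nonzero columns of an IBP form a Poisson process on the nonempty subsets of $\{1,\dots,n\}$, with intensity proportional to $\eta$. The squared distance between the two intensities is
$$\big(\sqrt{\tilde\eta/\eta}-1\big)^2\,\mathbb EK_n=O_P(1/n)\,o(n)=o_P(1).$$
Averaging over $\tau_{n+1}$ completes the proof. ∎

### 7.7 Proof of Theorem 5(b)

Let $Z$ be an allocation that realises $(\zeta_n)$. By Section 7.5, $Z$ is sparse, has $d_n\to0$, and almost surely contains knots for every $k$. Theorem 1 gives $M_n>n^\gamma$ whp for every $\gamma<1$. Since $M_n=O_P(n\zeta_n^{-2/3})$, it follows that $\zeta_n=n^{o(1)}$.

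Fix $\delta\in(0,1)$, and put $k=\lfloor(1-\delta)\log n/\log\log n\rfloor$. The positive constants $c_1,c_2,c_3,C$ below depend only on $\lambda$ and $\sigma$.

**Step 1: a block is present at time $n$.** Under $\mathrm{IBP}_n(\zeta_n)$, let $A$ be the set of features with frequency in $[1/\zeta_n,2/\zeta_n]$. Whp, $c_1\zeta_n\le|A|\le c_2\zeta_n$. Since $k=o(\zeta_n)$, each object has at least $k$ features in $A$ with conditional probability at least
$$\Pr\{\operatorname{Bin}(\lceil c_1\zeta_n\rceil,1/\zeta_n)=k\}\ge(c_3/k)^k.$$
By Chernoff's bound, there is whp an $(F,k,s)$-block with
$$F=\lceil c_2\zeta_n\rceil=n^{o(1)},\qquad s=\left\lceil\frac n2\Big(\frac{c_3}k\Big)^k\right\rceil=n^{\delta+o(1)}.$$
Such a block is therefore present whp in $S_n$, and hence in every later snapshot of $Z$. Its probability under $\mathrm{IBP}_N(\zeta_N)$ thus tends to one, uniformly over $N\ge n$.

**Step 2: the block bounds the later concentration.** Let $N=N(n)$ be any sequence with $n\le N\le\lceil n^{1+\delta}\rceil$. Under $\mathrm{IBP}_N(\zeta_N)$, we have $\mathbb ED_k=NI_1^k/k!$. Hence $D_k\le N(2\lambda)^k/k!$ whp.

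By (6) and $\zeta_N\ge(\log N)^2$, we have $R_NM_N=o_P(N)$. Also $sk=o(N)$. So whp $m\le2\lambda N$ and $m'\ge\lambda N/2$ in Lemma 7. Conditioning on the margins and using (6), the probability of an $(F,k,s)$-block is at most
$$o(1)+(2\lambda N)^F\left[\frac{2eN}n\Big(\frac{C\zeta_n\log\zeta_N}{\zeta_N}\Big)^k\right]^s.$$

Since $F\log N=o(s)$, Step 1 forces the expression in square brackets to exceed $1/2$ for large $n$. Write $x_n=\log\zeta_n$ and take logarithms:
$$x_N-\log x_N\le x_n+\Big(\frac\delta{1-\delta}+o(1)\Big)\log\log n.\tag{7}$$
The sequence $N(n)$ was arbitrary, so (7) holds uniformly over $n\le N\le\lceil n^{1+\delta}\rceil$.

**Step 3: iteration.** Start from a large $n_0$ and put $n_{i+1}=\lceil n_i^{1+\delta}\rceil$. Then $\log\log n_i\sim i\log(1+\delta)$. Let
$$y_i=\max_{n_{i-1}\le N\le n_i}x_N,\qquad b=\frac{\delta\log(1+\delta)}{1-\delta}.$$
By (7),
$$y_{i+1}-\log y_{i+1}\le y_i+(b+o(1))\,i.\tag{8}$$

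Using $\log y\le y/2$ in (8) gives $y_{i+1}\le2y_i+O(i)$, so $\log y_i=O(i)$. Substituting this into (8) gives $y_i=O(i^2)$, so $\log y_i=o(i)$. Substituting once more and summing gives $y_i\le(b/2+o(1))i^2$. Hence
$$\limsup_{N\to\infty}\frac{\log\zeta_N}{(\log\log N)^2}\le\frac{\delta}{2(1-\delta)\log(1+\delta)}.$$
The right-hand side tends to $1/2$ as $\delta\to0$. ∎
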